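# Beyond the Union Bound: The Sharp Threshold for Linear Compression of Many Low-Dimensional Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Gu introduced the restricted isometry property (RIP) for subspaces: a matrix with $n$ rows should preserve, within a factor $1\pm\varepsilon$, the squared projection $F$-norm distances among $L$ subspaces of dimension at most $d$. Gaussian matrices are known to achieve this with $n=O(\varepsilon^{-2}(d+\ln L))$. We determine the threshold together with its constant. For fixed $\varepsilon\in(0,1)$, $L\to\infty$ and $d=o(\ln L)$, it is asymptotic to
$$
n_*=\frac{4\ln L}{3\ln(1+\varepsilon/3)-\ln(1+\varepsilon)}.
$$
Above the threshold, a Gaussian matrix succeeds with high probability on any given family. Below it, there is a family on which every linear map fails, even one chosen after seeing the data. For small $\varepsilon$ the threshold is about $12\varepsilon^{-2}\ln L$, whereas the best estimate for one pair, followed by a union bound, gives $16\varepsilon^{-2}\ln L$. For fixed $\varepsilon$, $d=o(n)$ and ambient dimension at least $n^2+d$, we also find the worst-case failure probability of a Gaussian matrix up to a factor $e^{o(n)}$. To that precision, no other distribution of matrices does better.

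## 1 Introduction

Random projection is a standard way to shorten high-dimensional data. By the Johnson–Lindenstrauss (JL) lemma [5], any $L$ points can be mapped linearly into $O(\varepsilon^{-2}\ln L)$ dimensions so that squared distances change by a factor in $[1-\varepsilon,1+\varepsilon]$. The usual proof [6] bounds the failure probability for one pair and sums over all pairs. It gives the dimension
$$
\frac{4\ln L}{\varepsilon-\ln(1+\varepsilon)}\approx 8\varepsilon^{-2}\ln L .
$$

In subspace clustering, the objects to be kept apart are subspaces. Li and Gu [1] therefore asked when a Gaussian matrix $\Phi\in\mathbb R^{n\times N}$ satisfies
$$
(1-\varepsilon)D^2(\mathcal X_i,\mathcal X_j)\le D^2(\Phi\mathcal X_i,\Phi\mathcal X_j)\le(1+\varepsilon)D^2(\mathcal X_i,\mathcal X_j)\quad\text{for all } i,j. \tag{1}
$$
Here $\mathcal X_1,\dots,\mathcal X_L\subset\mathbb R^N$ have dimension at most $d$, and $D$ is the projection $F$-norm distance. We call (1) the *$\varepsilon$-RIP*. For $d\ll n$ and large $n$, their main theorem bounds the failure probability by $2dL(L-1)/((\varepsilon-d/n)^2n)$.

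### 1.1 Motivation

We ask for the best theorem of this kind in the same regime $d\ll n$. The natural approach is to replace the estimate for one pair by the exact large deviation rate and to keep the union bound. This gives the wrong threshold.

The reason can be seen heuristically. For orthonormal $z,u$ and small $\eta$, the squared distance between the lines through $z$ and $z+\eta u$ is multiplied by roughly $\|\Phi u\|^2/\|\Phi z\|^2$. The numerator depends on the pair, but either line alone almost determines the denominator. So $L$ lines cannot supply about $L^2$ close pairs with unrelated denominators. A proof must turn this observation into a bound for arbitrary configurations and all angles.

### 1.2 Main Contribution

For $k\in[2,3]$ and $|\alpha|<1$, put
$$
\psi_k(\alpha)=k\ln(1+\alpha/k)-\ln(1+\alpha).
$$

**Theorem 1.** *Let $L\to\infty$ and $d=o(\ln L)$. Let $\varepsilon\in(0,1)$ be fixed or, more generally, satisfy $\ln\frac1{\varepsilon(1-\varepsilon)}=o(\ln L)$. Put $n_*=4\ln L/\psi_3(\varepsilon)$ and fix $\gamma\in(0,1)$.*

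*(a) If $n\ge(1+\gamma)n_*$, a Gaussian matrix with $n$ rows has the $\varepsilon$-RIP with probability $1-o(1)$, uniformly over families of $L$ subspaces of dimension at most $d$.*

*(b) For large $L$, there are $L$ subspaces of dimension exactly $d$ in $\mathbb R^N$, with $N\le n_*^2+d$, on which no matrix with at most $(1-\gamma)n_*$ rows has the $\varepsilon$-RIP.*

The table compares the resulting multipliers of $\ln L$.

| | Multiplier | $\varepsilon\to0$ | $\varepsilon=0.1$ | $\varepsilon=0.5$ |
|---|---|---|---|---|
| Points, JL bound | $4/(\varepsilon-\ln(1+\varepsilon))$ | $8/\varepsilon^2$ | 853 | 42.3 |
| Subspaces, threshold | $4/\psi_3(\varepsilon)$ | $12/\varepsilon^2$ | 1307 | 70.2 |
| Subspaces, union bound | $4/\psi_2(\varepsilon)$ | $16/\varepsilon^2$ | 1762 | 98.0 |

Theorem 1 follows from two non-asymptotic results, Theorems 2 and 3. They also identify the failure exponent for every $L$. The upper bound controls each principal angle separately.

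### 1.3 Related Works

#### 1.3.1 Exponential bounds for the subspace RIP [2, 3, 4]

Li, Liu and Gu [2] replaced the polynomial failure probability of [1] by an exponential one. Xu, Li and Gu [3] obtained the bound $L^2e^{-c\varepsilon^2n+6d}$ for a wide class of matrices. Jiao, Li and Gu [4] treated individual principal angles. These works leave the constant unspecified. The arguments for Gaussian matrices in [1, 2, 3] sum over pairs, and Remark 2 shows that no such argument can reach $n_*$.

#### 1.3.2 Lower bounds for points and for subspace embeddings [7, 8, 9, 10]

Burr, Gao and Knoll [7] found the sharp constant for preserving the length of one vector. Larsen and Nelson showed that the order of the JL bound is optimal, first for linear maps [8] and then for all maps [9]. Nelson and Nguyen [10] found the optimal order for random matrices that preserve all lengths in one subspace. These results concern lengths, so the shared denominator does not occur. We borrow from [8] the idea of defeating all matrices at once with enough independent random test instances.

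#### 1.3.3 Sources of the techniques [11, 12]

The ratio of two chi-square variables already appears in [1]. Our Hölder parameter plays the same role as the parameter in Gallager's coding bound [11]. The hard family has the two-level form of Derrida's generalized random energy model [12]. Other classical tools are credited where they are used.

## 2 Problem Formulation

Throughout, $L\ge2$, $d\ge1$ and $0<\varepsilon<1$. The letters $c,C$, when used as constants, are positive and absolute and may change between occurrences. A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries.

### 2.1 From angles to distance

Following [1], let $D(\mathcal X,\mathcal X')=\|P_{\mathcal X}-P_{\mathcal X'}\|_F/\sqrt2$, where $P_{\mathcal X}$ is the orthogonal projector onto $\mathcal X$. If the dimensions are $d_1\le d_2$ and the principal angles are $\theta_1\le\dots\le\theta_{d_1}$, then
$$
D^2(\mathcal X,\mathcal X')=\frac{d_2-d_1}{2}+\sum_{l=1}^{d_1}\sin^2\theta_l . \tag{2}
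$$
Write $\angle(x,y)\in[0,\pi/2]$ for the angle between the lines through $x$ and $y$. For non-parallel $x,y$ with nonzero images, put
$$
R_\Phi(x,y)=\frac{\sin^2\angle(\Phi x,\Phi y)}{\sin^2\angle(x,y)}.
$$

**Lemma 1.** *Suppose that $\Phi$ is injective on $\mathcal X+\mathcal X'$ and that $|R_\Phi(x,y)-1|\le\varepsilon$ for all non-parallel $x\in\mathcal X$, $y\in\mathcal X'$. Then $\Phi$ preserves every $\sin^2\theta_l$, and also $D^2(\mathcal X,\mathcal X')$, within a factor $1\pm\varepsilon$.*

*Proof.* Let $\dim\mathcal X\le\dim\mathcal X'$. The Courant–Fischer theorem, applied to the form $\|(I-P_{\mathcal X'})x\|^2$ on $\mathcal X$, gives
$$
\sin^2\theta_l=\min_{\substack{\mathcal S\subset\mathcal X\\ \dim\mathcal S=l}}\ \max_{0\ne x\in\mathcal S}\ \min_{0\ne y\in\mathcal X'}\sin^2\angle(x,y).
$$
Compare this with the same formula for the images, and then use (2). ∎

### 2.2 The rate functions

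We have
$$
\psi_k'(\alpha)=\frac{(1-1/k)\,\alpha}{(1+\alpha/k)(1+\alpha)},
$$
and $(1+\varepsilon/k)^k$ increases with $k$. Hence, for $k\in[2,3]$,
$$
0\le\psi_k'(\varepsilon)\le\varepsilon,\qquad \psi_k(\varepsilon)\le\psi_k(-\varepsilon),\qquad \psi_k(\varepsilon)\le\psi_3(\varepsilon),\qquad \frac{\varepsilon^2}{8}\le\psi_3(\varepsilon)\le\frac{\varepsilon^2}{3}. \tag{3}
$$

**Definition 1.** Let
$$
P_*=P_*(n,L,\varepsilon)=\min\Big\{1,\ \min_{2\le k\le3}\big(L^2e^{-n\psi_k(\varepsilon)/2}\big)^{1/(k-1)}\Big\}.
$$

To interpret this quantity, put
$$
\varphi(s)=s-1-\ln s,\qquad t_k=\frac{k}{k+\varepsilon},\qquad v_k=(1+\varepsilon)t_k,\qquad L_k=e^{n\varphi(v_k)/4}.
$$
Then $t_k\in[2/3,1]$ and $v_k\in(1,3/2]$, and $L_k>1$ is continuous and increasing in $k$. Substitution gives $\psi_k(\varepsilon)=\varphi(v_k)+(k-1)\varphi(t_k)$, so
$$
\big(L^2e^{-n\psi_k(\varepsilon)/2}\big)^{1/(k-1)}=e^{-n\varphi(t_k)/2}\,(L/L_k)^{2/(k-1)}. \tag{4}
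$$
In the extremal examples, $t_k$ and $v_k$ are the values taken by the denominator and numerator of Section 1.1.

## 3 Main Results

We begin with an estimate for three lines, pass to arbitrary families, and then give the matching construction. The proofs are in Section 4.

### 3.1 Distortion of two lines, weighted by a third

**Lemma 2.** *Let $n\ge2$ and $\theta\in(0,\pi/2]$. Let $x,w,w'$ be unit vectors with $w,w'\perp x$ and $\langle w,w'\rangle\ge0$, and put*
$$
y=x\cos\theta+w\sin\theta,\qquad y'=x\cos\theta+w'\sin\theta.
$$
*For $0<|\alpha|<1$, let $B$ be the event $R_\Phi(x,y)\ge1+\alpha$ if $\alpha>0$, and the event $R_\Phi(x,y)\le1+\alpha$ if $\alpha<0$. Let $k\in[2,3]$, $h=\alpha/k$ and $\beta=k-2$. Then a Gaussian matrix satisfies*
$$
(1+h)^{-\beta n/2}\ \mathbb E\Big[\mathbf 1_B\,e^{\beta hn\|\Phi y'\|^2/2}\Big]\le3e^{-n\psi_k(|\alpha|)/2}. \tag{5}
$$

For $k=2$ this is a tail bound for one pair. For $k>2$ it also records what the failure of that pair implies about another neighbor $y'$ of $x$.

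### 3.2 Restricted isometry property of Gaussian matrices

**Theorem 2.** *Let $\mathcal X_1,\dots,\mathcal X_L\subset\mathbb R^N$ have dimension at most $d$, and let $\Phi\in\mathbb R^{n\times N}$ be Gaussian. Except with probability at most*
$$
\big(2+\varepsilon^2n/d\big)^{Cd}\,P_*(n,L,\varepsilon), \tag{6}
$$
*$\Phi$ is injective on every $\mathcal X_i+\mathcal X_j$, and $|R_\Phi(x,y)-1|\le\varepsilon$ for all non-parallel $x,y\in\bigcup_i\mathcal X_i$. In that case $\Phi$ preserves the squared sine of every principal angle within $1\pm\varepsilon$ and has the $\varepsilon$-RIP.*

**Remark 1.** Taking $k=3$ gives
$$
P_*\le L\left(\frac{1+\varepsilon}{(1+\varepsilon/3)^3}\right)^{n/4}.
$$
This bound is linear in $L$, although there are $\binom L2$ constraints.

### 3.3 Lower bounds for all linear maps

For $z\ne0$, put
$$
\Delta(z,u)=\frac{\|z\|^2\|u\|^2-\langle z,u\rangle^2}{\|z\|^4}=\frac{\operatorname{dist}(u,\mathbb Rz)^2}{\|z\|^2}.
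$$

**Definition 2.** A *bundle of size $m$* is a tuple of vectors $(z,u_1,\dots,u_m)$. Its *lines at scale $\eta$* are spanned by the vectors $z+\eta u_i$. The bundle *detects* $\Phi$ if $\Phi z\ne0$ and, for some $u=u_i-u_j$ not parallel to $z$,
$$
\Delta(\Phi z,\Phi u)/\Delta(z,u)\notin[1-\varepsilon,1+\varepsilon].
$$

**Lemma 3.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $m\ge2$ and $k\in[2,3]$, and fix any nonzero $\Phi\in\mathbb R^{n\times n^2}$. A bundle of size $m$ made of independent standard Gaussian vectors in $\mathbb R^{n^2}$ detects $\Phi$ with probability at least*
$$
p_{k,m}=(1-\varepsilon)\,n^{-C}e^{-n\varphi(t_k)/2}\min\{1,(m/L_k)^2\}. \tag{7}
$$

**Theorem 3.** *Let $n\ge n_0$ and $N\ge n^2+d$.*

*(a) For every random matrix $\Phi\in\mathbb R^{n\times N}$, with any distribution, there are $L$ subspaces of dimension exactly $d$ on which the $\varepsilon$-RIP fails with probability at least $(1-\varepsilon)n^{-C}P_*(n,L,\varepsilon)$.*

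*(b) If $L\ge(1-\varepsilon)^{-2}n^Ce^{n\psi_3(\varepsilon)/4}$, there are $L$ subspaces of dimension exactly $d$ on which no matrix in $\mathbb R^{n\times N}$ has the $\varepsilon$-RIP.*

**Remark 2.** Let $N\ge n^2+d$ and fix $\varepsilon$.

1. For $d=o(n)$, Theorems 2 and 3(a) show that the optimal worst-case failure probability is $e^{o(n)}P_*$, and that Gaussian matrices attain it. For fixed $d$, the two bounds differ by a polynomial in $n$.

2. There are three regimes. The derivative of the logarithm of (4) with respect to $k$ is $-2\ln(L/L_k)/(k-1)^2$. Therefore
$$
P_*=\begin{cases}L^2e^{-n\psi_2(\varepsilon)/2},&L\le L_2,\\ e^{-n\varphi(t_k)/2},&L=L_k,\ 2\le k\le3,\\ \min\{1,Le^{-n\psi_3(\varepsilon)/4}\},&L\ge L_3.\end{cases}
$$
For small $\varepsilon$, the regimes change at $\ln L\approx\varepsilon^2n/32$ and $\ln L\approx\varepsilon^2n/18$. The threshold is at $\ln L\approx\varepsilon^2n/12$.

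3. The case $L=2$ shows that one pair can fail with probability $e^{-n\psi_2(\varepsilon)/2-o(n)}$. Summing a uniform estimate over all pairs therefore cannot give a dimension below $(4-o(1))\ln L/\psi_2(\varepsilon)$.

## 4 Proofs of the Main Results

We use four auxiliary facts. Lemmas 4, 5 and 7 are proved in the Appendix.

**Lemma 4.** *Let $\Phi$ be Gaussian with $n\ge2$. For non-parallel $x,y$ and $\zeta\ge0$,*
$$
\mathbb P\left(\left|\ln\frac{\tan\frac12\angle(\Phi x,\Phi y)}{\tan\frac12\angle(x,y)}\right|\ge\zeta\right)\le(\cosh\zeta)^{1-n}.
$$

**Lemma 5.** *Let $(w_a)$ be a finite family of unit vectors, let $0<\delta\le1$, and put $\Gamma(a)=\{b:\langle w_a,w_b\rangle\ge-\delta\}$. Then $\sum_a1/|\Gamma(a)|\le2/\delta$.*

**Lemma 6** (Davidson–Szarek [16]). *Except with probability at most $2e^{-n\tau^2/2}$, all singular values of a Gaussian matrix on a fixed subspace of dimension $r\le n$ lie within $\sqrt{r/n}+\tau$ of $1$.*

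**Lemma 7.** *Let $n$ exceed an absolute constant, let $m\ge2$, and let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^n$.*

*(a) For $t\in[2/3,1]$, $\ \mathbb P(nt-1\le\|\xi_1\|^2\le nt)\ge n^{-C}e^{-n\varphi(t)/2}$.*

*(b) For $v\in[1,2]$, with probability at least $n^{-C}\min\{1,m^2e^{-n\varphi(v)/2}\}$ some pair satisfies $nv\le\frac12\|\xi_i-\xi_j\|^2\le4n$.*

### 4.1 Proof of Lemma 2

In this proof, put
$$
c=\cos\theta,\qquad\sigma=\sin^2\theta,\qquad\tau=\langle w,w'\rangle\in[0,1],\qquad g=\beta h,\qquad\kappa=\frac g{1-g}.
$$
The number $g$ lies between $0$ and $\alpha/3$, and $\kappa>-1$. We may assume $(1+\alpha)\sigma\le1$, since otherwise $B$ is empty.

**Step 1) Change of measure.** The expectation in (5) equals $(1-g)^{-n/2}\,\mathbb Q(B)$. Under $\mathbb Q$ we have $\Phi=\Phi_0\Sigma^{1/2}$, where $\Phi_0$ is Gaussian and
$$
\Sigma=(I-gy'y'^{\mathsf T})^{-1}=I+\kappa y'y'^{\mathsf T}.
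$$
Let $\sigma_0=\sin^2\angle(\Sigma^{1/2}x,\Sigma^{1/2}y)$. We have $\langle x,y'\rangle=c$ and $\langle y,y'\rangle=c^2+\sigma\tau$. The projection of $y'$ onto $\operatorname{span}(x,w)$ has squared norm $c^2+\sigma\tau^2$. Hence
$$
\frac{\sigma}{\sigma_0}=\frac{(1+\kappa c^2)\big(1+\kappa(c^2+\sigma\tau)^2\big)}{1+\kappa(c^2+\sigma\tau^2)}
=1+\kappa c^4+\kappa\sigma\tau\,\frac{(1+\kappa c^2)(2c^2+\sigma\tau)-(1+\kappa c^4)\tau}{1+\kappa(c^2+\sigma\tau^2)}.
$$
The last numerator is affine in $\tau$. It equals $2c^2(1+\kappa c^2)\ge0$ at $\tau=0$ and $c^2(1+\kappa)\ge0$ at $\tau=1$. With $\sigma_*=\sigma/(1+\kappa c^4)$, it follows that
$$
\sigma_0\le\sigma_*\ \text{ if }\alpha>0,\qquad\sigma_0\ge\sigma_*\ \text{ if }\alpha<0. \tag{8}
$$
In both cases $0<\sigma_*\le1$.

**Step 2) Comparison with infinitesimal angles.** Let $f(s)=\sqrt s/(1+\sqrt{1-s})$. This function is increasing, and $f(\sin^2\omega)=\tan(\omega/2)$ for $\omega\in[0,\pi/2]$. Put
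$$
p=1-g\sigma(1+c^2),\qquad q=c^2(1-g\sigma),\qquad r=c^2-\alpha\sigma.
$$
Then $\sigma_*=\sigma(1-g)/p$, $\ 1-\sigma_*=q/p$ and $1-(1+\alpha)\sigma=r$. So
$$
\frac{f((1+\alpha)\sigma)}{f(\sigma_*)}=\sqrt{\frac{1+\alpha}{1-g}}\cdot\frac{\sqrt p+\sqrt q}{1+\sqrt r}. \tag{9}
$$

Suppose $\alpha>0$. Then $p,q\in[0,1]$, and $g\le\alpha/3$ gives
$$
pq\ge p+q-1=c^2-g\sigma(1+2c^2)\ge r.
$$
Thus $(\sqrt p+\sqrt q)^2\ge1+r+2\sqrt r$, and the last factor in (9) is at least $1$.

Suppose $\alpha<0$. Then $r\le1$ and
$$
r-q=\sigma(|\alpha|-|g|c^2)\ge|g|\sigma(3-c^2)\ge p-1\ge0.
$$
Thus $\sqrt p-1\le(p-1)/2\le(r-q)/2\le\sqrt r-\sqrt q$, and the last factor in (9) is at most $1$.

**Step 3) The tail bound.** Let $\zeta=\frac12\big|\ln\frac{1+\alpha}{1-g}\big|$. By (8) and Step 2, on $B$ the ratio $f(\sin^2\angle(\Phi x,\Phi y))/f(\sigma_0)$ is at least $e^\zeta$ if $\alpha>0$, and at most $e^{-\zeta}$ if $\alpha<0$. Lemma 4, applied to $\Phi_0$, gives $\mathbb Q(B)\le(\cosh\zeta)^{1-n}$.

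Since $\alpha-g=2h$, we have $\cosh\zeta=(1+h)/\sqrt{(1+\alpha)(1-g)}$. Therefore
$$
(1+h)^{-\beta/2}(1-g)^{-1/2}(\cosh\zeta)^{-1}=e^{-\psi_k(\alpha)/2}.
$$
The left side of (5) is consequently at most
$$
(1+h)^{-\beta/2}(1-g)^{-1/2}e^{-(n-1)\psi_k(\alpha)/2}\le\sqrt3\,e^{-(n-1)\psi_k(|\alpha|)/2}\le3e^{-n\psi_k(|\alpha|)/2},
$$
where we used $|h|\le1/2$, $|g|\le1/3$ and (3). ∎

### 4.2 Proof of Theorem 2

Put $\delta=d/(\varepsilon^2n)$, and let $\delta_0\le1/400$ be a small absolute constant. By (3),
$$
P_*\ge\min\{1,L^2e^{-n\psi_3(\varepsilon)/2}\}\ge e^{-\varepsilon^2n/6}.
$$
So (6) is at least $1$ if $P_*=1$, or if $\delta>\delta_0$ and $C$ is large enough. We may therefore assume that $\delta\le\delta_0$ and $L<e^{n\psi_3(\varepsilon)/4}$.

**Step 1) A crude event.** Let $G$ be the event that all singular values of $\Phi$ on every $\mathcal X_i+\mathcal X_j+\mathcal X_l$ lie within $0.8\varepsilon$ of $1$. Lemma 6 with $\tau=\varepsilon/\sqrt2$ gives
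$$
\mathbb P(G^c)\le2L^3e^{-\varepsilon^2n/4}\le2L^3e^{-3n\psi_3(\varepsilon)/4}\le2P_*. \tag{10}
$$
On $G$, the required injectivity holds. Also, the form $H(a,b)=\langle\Phi a,\Phi b\rangle-\langle a,b\rangle$ has norm at most $3\varepsilon$ on each of these sums. For unit vectors in one such sum,
$$
|H(a,b)-H(a',b')|\le3\varepsilon(\|a-a'\|+\|b-b'\|). \tag{11}
$$
For orthonormal $x,w$ in such a sum and $y=x\cos\theta+w\sin\theta$,
$$
R_\Phi(x,y)=\frac{(1+H(x,x))(1+H(w,w))-H(x,w)^2}{(1+H(x,x))(1+H(y,y))}. \tag{12}
$$
On $G$, both factors in the denominator are at least $1/25$.

**Step 2) Discretization.** Put $M=(3/\delta)^{2d}$. Choose the following deterministic sets, each of size at most $M$:

- a $\delta$-net $\mathcal N_i$ of the unit sphere of $\mathcal X_i$;
- the set $\Theta$ of multiples of $\delta$ in $(0,\pi/2]$;
- for $x\in\mathcal N_i$ and each $j$, a $\delta$-net $\mathcal W_{i,x,j}$ of the unit sphere of $(\mathcal X_i+\mathcal X_j)\cap x^\perp$.

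For each $i$, $x\in\mathcal N_i$ and $\theta\in\Theta$, define the *class*
$$
\mathcal C(i,x,\theta)=\{(j,w):\ w\in\mathcal W_{i,x,j},\ \operatorname{dist}(x\cos\theta+w\sin\theta,\ \mathcal N_j)\le6\delta\}.
$$
There are at most $LM^2$ classes, each with at most $LM$ members. For a member $a=(j,w)$ of this class, write $w_a=w$ and $y_a=x\cos\theta+w\sin\theta$.

Suppose that $G$ holds and $|R_\Phi(x^\circ,y^\circ)-1|>\varepsilon$ for unit vectors $x^\circ\in\mathcal X_i$, $y^\circ\in\mathcal X_j$. After a change of sign, write $y^\circ=x^\circ\cos\theta^\circ+w^\circ\sin\theta^\circ$, where $\theta^\circ\in(0,\pi/2]$ and $w^\circ\perp x^\circ$ is a unit vector.

Choose $x\in\mathcal N_i$ and $\theta\in\Theta$ within $\delta$ of $x^\circ$ and $\theta^\circ$. The normalized projection of $w^\circ$ onto $x^\perp$ is within $2\delta$ of $w^\circ$. Hence some $w\in\mathcal W_{i,x,j}$ is within $3\delta$ of $w^\circ$. Then $x\cos\theta+w\sin\theta$ is within $5\delta$ of $y^\circ$, so $a=(j,w)$ belongs to $\mathcal C(i,x,\theta)$. By (11) and (12),
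$$
|R_\Phi(x,y_a)-1|\ge\varepsilon':=(1-C_1\delta)\varepsilon
$$
for an absolute constant $C_1$. We take $\delta_0\le1/(2C_1)$, so that $\varepsilon'>0$.

Fix $\alpha\in\{\varepsilon',-\varepsilon'\}$. Let $B_a$ be the event of Lemma 2 for the pair $(x,y_a)$, and let $E_\alpha$ be the union of the $B_a$ over all members of all classes. It remains to bound $\mathbb P(G\cap E_\alpha)$.

**Step 3) Charging a pair to its neighbors.** Fix $k\in[2,3]$, and put $h=\alpha/k$ and $\beta=k-2$. Define
$$
F(y)=e^{-hn\|\Phi y\|^2/2},\qquad S=\sum_{j=1}^L\sum_{y\in\mathcal N_j}F(y).
$$
Then
$$
\mathbb ES\le LM(1+h)^{-n/2}. \tag{13}
$$

Within each class, define $\Gamma(a)$ as in Lemma 5. For $b\in\Gamma(a)$, let $w_{ab}=w_b$ if $\langle w_a,w_b\rangle\ge0$. Otherwise let $w_{ab}$ be the normalized projection of $w_b$ onto $w_a^\perp$. In both cases
$$
w_{ab}\perp x,\qquad\langle w_a,w_{ab}\rangle\ge0,\qquad\|w_{ab}-w_b\|\le2\delta.
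$$
Put $y_{ab}=x\cos\theta+w_{ab}\sin\theta$. The deterministic triple $(x,y_a,y_{ab})$ satisfies the assumptions of Lemma 2.

If $a=(j,w)$ and $b=(l,w')$, then $y_{ab}$ lies in $\mathcal X_i+\mathcal X_j+\mathcal X_l$, within $8\delta$ of some $y\in\mathcal N_l$. On $G$, inequality (11) and $|h|\le\varepsilon/2$ give
$$
F(y_{ab})\le e^{12\delta\varepsilon^2n}F(y)=e^{12d}F(y).
$$
Each index $l$ occurs at most $M$ times in $\Gamma(a)$. Hence, on $G$,
$$
\sum_{b\in\Gamma(a)}F(y_{ab})\le\Lambda S,\qquad\text{where }\Lambda=Me^{12d}.
$$
By convexity of $s\mapsto s^{-\beta}$, it follows that on $G$
$$
\frac1{|\Gamma(a)|}\sum_{b\in\Gamma(a)}F(y_{ab})^{-\beta}\ge\left(\frac{|\Gamma(a)|}{\Lambda S}\right)^{\beta}. \tag{14}
$$

Now define
$$
T=\sum_{\mathcal C}\sum_{a\in\mathcal C}|\Gamma(a)|^{-\beta}\cdot\frac1{|\Gamma(a)|}\sum_{b\in\Gamma(a)}\mathbf 1_{B_a}F(y_{ab})^{-\beta}.
$$
By (14), $(\Lambda S)^\beta T\ge1$ on $G\cap E_\alpha$. Hölder's inequality, which needs no independence between $S$ and $T$, yields
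$$
\mathbb P(G\cap E_\alpha)\le\mathbb E\Big[\big((\Lambda S)^\beta T\big)^{1/(1+\beta)}\Big]\le\big((\Lambda\,\mathbb ES)^\beta\,\mathbb ET\big)^{1/(k-1)}. \tag{15}
$$

**Step 4) Taking expectations.** Since $0\le\beta\le1$, Lemma 5 and Hölder's inequality give, for every class,
$$
\sum_{a\in\mathcal C}|\Gamma(a)|^{-\beta}\le|\mathcal C|^{1-\beta}(2/\delta)^\beta\le L^{1-\beta}M.
$$
Applying Lemma 2 to each term of $T$, we get
$$
\mathbb ET\le3L^{2-\beta}M^3(1+h)^{\beta n/2}e^{-n\psi_k(\varepsilon')/2}.
$$
By (3), $n(\psi_k(\varepsilon)-\psi_k(\varepsilon'))\le C_1\delta\varepsilon^2n=C_1d$. Together with (13), this gives
$$
(\Lambda\,\mathbb ES)^\beta\,\mathbb ET\le e^{Cd}M^5\,L^2e^{-n\psi_k(\varepsilon)/2}.
$$
Insert this in (15), minimize over $k$, sum over the two values of $\alpha$, and add (10). Since $M=(3\varepsilon^2n/d)^{2d}$, we obtain (6). The last assertion of the theorem follows from Lemma 1. ∎

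### 4.3 Proof of Lemma 3

Write $\Phi=A\Pi$, where $\Pi\in\mathbb R^{n\times n^2}$ has orthonormal rows and $A\in\mathbb R^{n\times n}$ is nonzero. The vectors $\Pi z,\Pi u_1,\dots,\Pi u_m$ are independent standard Gaussians in $\mathbb R^n$. We take $n_0$ large enough for the estimates below.

**Step 1) A short center and a long difference.** Let $v=v_k(1+11/n)\le2$, so that $\varphi(v)\le\varphi(v_k)+C/n$. By Lemma 7, with probability at least
$$
n^{-C}e^{-n\varphi(t_k)/2}\min\{1,(m/L_k)^2\},
$$
there is a pair $i<j$ such that $u=(u_i-u_j)/\sqrt2$ satisfies
$$
nt_k-1\le\|\Pi z\|^2\le nt_k,\qquad nv\le\|\Pi u\|^2\le4n. \tag{16}
$$
Condition on $\|\Pi z\|$ and on the Gram matrix of the $\Pi u_i$, and take the first such pair. Rescaling $u$ does not affect detection. It suffices to show that this pair detects $\Phi$ with conditional probability at least $c(1-\varepsilon)$.

**Step 2) The effect of $\Pi$.** By rotation invariance, $\Pi z$ and $\Pi u$ have independent uniform directions. By Markov's inequality, $\cos^2\angle(\Pi z,\Pi u)\le2/n$ with probability at least $1/2$. In that case (16) gives
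$$
(1+\varepsilon)(1+11/n)(1-2/n)\le\Delta(\Pi z,\Pi u)\le8.
$$

The components $z',u'$ of $z,u$ in $\ker\Pi$ are independent standard Gaussian vectors of dimension $n^2-n$. They are independent of all components in the row space of $\Pi$. With probability at least $1/3$,
$$
n^2/2\le\|u'\|^2\le\|z'\|^2\le2n^2,\qquad\cos^2\angle(z',u')\le1/2,
$$
because this probability tends to $1/2$. In that case
$$
\frac1{12}\le\frac{\operatorname{dist}(u',\mathbb Rz')^2}{\|z\|^2}\le\Delta(z,u)\le\frac{\|u'\|^2+4n}{\|z'\|^2}\le1+\frac8n.
$$
So, with conditional probability at least $1/6$,
$$
1+\varepsilon<\varrho:=\frac{\Delta(\Pi z,\Pi u)}{\Delta(z,u)}\le100. \tag{17}
$$

**Step 3) The effect of $A$.** Let $(e_1,e_2)$ be the Gram–Schmidt frame of $(\Pi z,\Pi u)$. It is a uniformly random orthonormal pair, independent of the events in Step 2. Almost surely $Ae_1\ne0$, and
$$
\frac{\Delta(\Phi z,\Phi u)}{\Delta(z,u)}=\varrho J,\qquad\text{where }J=\Delta(Ae_1,Ae_2).
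$$
Condition also on the plane spanned by $e_1,e_2$. Let $r\in[0,1]$ be the ratio of the smaller to the larger singular value of $A$ on this plane. Then
$$
J=\left(\frac{r}{r^2\cos^2\omega+\sin^2\omega}\right)^2,
$$
where $\omega$ is uniform on $[0,\pi/2]$. Assume (17).

If $r<\sqrt{1-\varepsilon}/20$, then $\varrho J\le400r^2<1-\varepsilon$ whenever $\omega\ge\pi/4$. This has probability $1/2$.

Otherwise, $J\ge1$ whenever $\tan^2\omega\le r$, and then $\varrho J>1+\varepsilon$. This has probability $\frac2\pi\arctan\sqrt r\ge\sqrt r/2\ge(1-\varepsilon)/9$.

In both cases the bundle detects $\Phi$ with the required probability. ∎

### 4.4 Proof of Theorem 3

**Step 1) Reduction to bundles.** Adding subspaces to a family cannot repair a failure, so families with at most $L$ members suffice.

Choose orthogonal subspaces $\mathcal V,\mathcal K\subset\mathbb R^N$ of dimensions $n^2$ and $d-1$. We use subspaces $\mathcal K\oplus\ell$, where $\ell$ is a line in $\mathcal V$. Given $\Phi$, put $\Phi'=(I-P_{\Phi\mathcal K})\Phi|_{\mathcal V}$. Then $\Phi(\mathcal K\oplus\ell)$ is the orthogonal sum of $\Phi\mathcal K$ and $\Phi'\ell$. Hence
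$$
D(\mathcal K\oplus\ell,\mathcal K\oplus\ell')=D(\ell,\ell'),\qquad D\big(\Phi(\mathcal K\oplus\ell),\Phi(\mathcal K\oplus\ell')\big)=D(\Phi'\ell,\Phi'\ell').
$$
We may therefore assume $d=1$ and $N=n^2$. The zero matrix fails on any two distinct lines.

The identity
$$
(z+\eta u_i)\wedge(z+\eta u_j)=\eta\,(z+\eta u_i)\wedge(u_j-u_i)
$$
shows that $R_\Phi(z+\eta u_i,z+\eta u_j)$ extends to $\eta=0$ as a jointly continuous function of $(\Phi,\eta)$, provided that $\Phi z\ne0$ and $u=u_i-u_j$ is not parallel to $z$. Its value there is $\Delta(\Phi z,\Phi u)/\Delta(z,u)$. This proves the following statement.

> $(\ast)$ If a bundle detects $\Phi$, there are $\eta_0>0$ and a neighborhood of $\Phi$ such that every matrix in that neighborhood fails the $\varepsilon$-RIP on the lines of the bundle at every scale $0<\eta<\eta_0$.

**Step 2) Part (a).** Choose $k$ and $m$ as follows.

- If $L\le L_2$, take $k=2$ and $m=L$.
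- If $L_2<L<L_3$, take $k$ with $L_k=L$, and $m=L$.
- If $L\ge L_3$, take $k=3$ and $m=\lceil L_3\rceil$, so that $2\le m\le\min\{L,2L_3\}$.

Let $K=\lfloor L/m\rfloor\ge L/(2m)$. In each case, (4) and (7) give $Kp_{k,m}\ge\frac14(1-\varepsilon)n^{-C}P_*$.

Take $K$ independent Gaussian bundles of size $m$. For a fixed nonzero matrix, at least one of them detects it with probability at least $\frac12\min\{1,Kp_{k,m}\}$. Almost surely, no difference $u_i-u_j$ is parallel to the center of its bundle. By Fubini's theorem we can fix bundles with this last property such that
$$
\mathbb P_\Phi(\Phi=0\text{ or some bundle detects }\Phi)\ge\tfrac12\min\{1,Kp_{k,m}\}.
$$
By $(\ast)$ and Fatou's lemma, at some small scale their lines cause failure with at least half this probability. This proves (a).

**Step 3) Part (b).** We use two standard theorems.

- Suppose that a family of sets with $\nu$ real parameters is defined by one Boolean combination of $s$ polynomial equalities and inequalities of degree at most $q$. Then its VC dimension is at most $2\nu\log_2(8eqs)$ (Goldberg–Jerrum [17]).
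- Given a probability measure and such a family of VC dimension at most $V$, where $V\ge2$, some set of at most $CVp^{-1}\ln(2/p)$ points meets every member of measure at least $p$ (Haussler–Welzl [18]; see [19, Chapter 10]).

Take $k=3$, $m=\lceil L_3\rceil$ and $p=p_{3,m}$. For each nonzero $\Phi$, consider the set of bundles that detect it. These sets have $n^3$ parameters and are defined by $O(m^2)$ polynomial conditions of degree at most $12$. Since $\ln m=O(n)$, their VC dimension is $O(n^4)$. By Lemma 3, each has Gaussian measure at least $p$.

Thus some list of at most $Cn^4p^{-1}\ln(2/p)$ bundles detects every nonzero matrix. The $\varepsilon$-RIP is invariant under rescaling of $\Phi$, and the unit sphere of matrices is compact. By $(\ast)$, at one sufficiently small scale the lines of these bundles defeat every matrix.

Since $\ln(2/p)\le Cn/(1-\varepsilon)$, the number of lines is at most
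$$
(1-\varepsilon)^{-2}n^CL_3\,e^{n\varphi(t_3)/2}=(1-\varepsilon)^{-2}n^Ce^{n\psi_3(\varepsilon)/4}.
$$
This proves (b). ∎

### 4.5 Proof of Theorem 1

(a) If $n\ge(1+\gamma)n_*$, then (3) gives $\varepsilon^2n\ge12\ln L$ and
$$
P_*\le Le^{-n\psi_3(\varepsilon)/4}\le\exp\left(-\frac{\gamma\,\varepsilon^2n}{32(1+\gamma)}\right).
$$
Since $d=o(\varepsilon^2n)$, the first factor in (6) is $e^{o(\varepsilon^2n)}$. Theorem 2 gives the claim.

(b) Put $n=\lfloor(1-\gamma)n_*\rfloor$. Then $n\to\infty$ and $n\le32\varepsilon^{-2}\ln L=L^{o(1)}$. Hence, for large $L$,
$$
(1-\varepsilon)^{-2}n^Ce^{n\psi_3(\varepsilon)/4}\le L^{1-\gamma+o(1)}\le L.
$$
Apply Theorem 3(b) with $N=n^2+d$. A matrix with fewer rows can be padded with zero rows, so it fails as well. ∎

## 5 Conclusion

For fixed accuracy and $d=o(\ln L)$, the subspace RIP of Li and Gu requires $(4+o(1))\ln L/\psi_3(\varepsilon)$ rows in the worst case. Gaussian matrices attain this number, and no linear map improves on it. The hardest families consist of many tight bundles. The union bound overcounts their failures because all pairs in a bundle share one denominator.

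The lower bounds concern linear maps and use ambient dimension at least $n^2+d$. They hold for every $d$, but we have not determined the leading constant when $d$ is comparable to $\ln L$ or larger.

## 6 Appendix

### 6.1 Proof of Lemma 4

We first prove a form of Wielandt's inequality [13]. Let $A$ be injective on $\operatorname{span}(x,y)$, with condition number $K$ there. Take $x,y$ to be unit vectors, and put $\theta=\angle(x,y)$. Choose $a,b>0$ so that $aAx$ and $bAy$ are unit vectors. Both numbers $\|ax\pm by\|^2$ lie between $(a^2+b^2)(1-\cos\theta)$ and $(a^2+b^2)(1+\cos\theta)$. Therefore
$$
\tan\tfrac12\angle(Ax,Ay)=\min_\pm\frac{\|A(ax\mp by)\|}{\|A(ax\pm by)\|}\ge K^{-1}\tan\frac\theta2.
$$
The same argument for $A^{-1}$ gives the upper bound $K\tan(\theta/2)$. So the event in the lemma forces $\ln K\ge\zeta$ for the restriction of $\Phi$ to this plane.

The eigenvalues $l_1>l_2$ of a real $2\times2$ Wishart matrix with $n$ degrees of freedom have density proportional to
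$$
(l_1l_2)^{(n-3)/2}(l_1-l_2)e^{-(l_1+l_2)/2}
$$
[14, Chapter 3]. Substitute $l_1=re^s$ and $l_2=re^{-s}$, so that $s=\ln K$, and integrate out $r$. The density of $s$ is proportional to $\sinh s\,(\cosh s)^{-n}$. Hence $\mathbb P(\ln K\ge\zeta)=(\cosh\zeta)^{1-n}$. ∎

### 6.2 Proof of Lemma 5

This is the Caro–Wei argument [15]. Order the indices uniformly at random, and select $a$ if it comes first in $\Gamma(a)$. The expected number of selected indices is $\sum_a1/|\Gamma(a)|$.

Any two selected vectors have inner product less than $-\delta$. If $s$ vectors are selected, expanding the squared norm of their sum gives $0\le s-s(s-1)\delta$. Hence $s\le1+1/\delta\le2/\delta$. ∎

### 6.3 Proof of Lemma 7

By Stirling's formula, for $s\in[1/2,2]$ the $\chi_n^2$ density is at least $cn^{-1/2}e^{-n\varphi(s)/2}$ on $[ns-1,ns+1]$. This proves (a).

For (b), put $a=(v+1)/2$ and $\rho=(v-1)/(v+1)\in[0,1/3]$. Call a pair *good* if
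$$
\|\xi_i\|^2,\ \|\xi_j\|^2\in[na,na+1],\qquad\langle\xi_i,\xi_j\rangle\le-\rho\|\xi_i\|\|\xi_j\|.
$$
Since $a(1+\rho)=v$, a good pair satisfies $nv\le\frac12\|\xi_i-\xi_j\|^2\le4n$.

Let $\pi_1$ be the probability of one norm condition and $\pi_2$ that of the angle condition. The inner product of two independent uniform unit vectors has density of order $\sqrt n\,(1-s^2)^{(n-3)/2}$. Integrating over $[-\rho-1/n,-\rho]$ gives $\pi_2\ge cn^{-1/2}(1-\rho^2)^{n/2}$. Since $1-\rho^2=v/a^2$,
$$
\pi_1^2\pi_2\ge cn^{-3/2}e^{-n\varphi(a)}(v/a^2)^{n/2}=cn^{-3/2}e^{-n\varphi(v)/2}.
$$

Let $X$ count the good pairs, and put $\mu=m^2\pi_1^2\pi_2$. Then $\mathbb EX\ge\mu/4$. Disjoint pairs are independent. By rotation invariance, two pairs sharing one index are both good with probability $\pi_1^3\pi_2^2$. Thus
$$
\mathbb EX^2\le\mathbb EX\,(\mathbb EX+2m\pi_1\pi_2+1)\le\mathbb EX\,(\mathbb EX+2\sqrt\mu+1).
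$$
It follows that
$$
\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mu}{\mu+8\sqrt\mu+4}\ge\frac{\min\{1,\mu\}}{13},
$$
which proves (b). ∎
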